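\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[Spectral bounds on the discount factor]{Spectral bounds on the discount factor for stabilizing solutions of the discounted Hamilton-Jacobi-Isaacs equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $H_\infty$ control with discount $e^{-\alpha t}$ and attenuation level $\gamma$, the controller is built from a nonnegative stabilizing solution of a discounted Hamilton-Jacobi-Isaacs equation. We study when such a solution exists near the equilibrium, for smooth $n$-dimensional systems with stabilizable linearization and positive definite weights. Chen, Wang and Zhou proposed the range $\alpha<\bar\alpha=\min_j|\re\lambda_j|$, where the $\lambda_j$ are the stable eigenvalues of the Hamiltonian matrix without discount and disturbance. We first show that this range is too large for every $n\ge2$. Secondly, we prove existence when $\gamma$ exceeds the optimal undiscounted level $\gamma_0$ and
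\[
\sum_{j=1}^n\arcsin\frac{\alpha}{|\re\lambda_j|}<\arccos\frac{\gamma_0^2}{\gamma^2}.
\]
For $\gamma=\infty$ this threshold is optimal for every real spectrum, and $\bar\alpha\sin\frac{\pi}{2n}$ is the best bound in terms of $\bar\alpha$ and $n$. For matched disturbances and $n\ge2$ we find the optimal right-hand side for finite $\gamma$ as well. Thirdly, for any $\alpha$ at which the discounted linear quadratic regulator is stable, we give an explicit margin on $\gamma$ that ensures existence and cannot be lowered in general. Finally, we find the exact range of $\alpha$ for a discretized Allen-Cahn equation with $\gamma>1$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Background}
State feedback $H_\infty$ control reduces to a Riccati equation for linear systems \cite{DGKF}, and to a Hamilton-Jacobi-Isaacs (HJI) equation for nonlinear ones. Van der Schaft \cite{vdS} showed that if the linearized problem is solvable, then the stable manifold of the characteristic system gives a smooth local solution of the HJI equation. This is the basis of the numerical method of \cite{SvdS}. If the performance function is discounted by $e^{-\alpha t}$, optimal trajectories may grow, and one has to know which $\alpha$ are admissible.

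This question is classical in economic growth theory. See Kurz \cite{Ku}, the curvature conditions of Rockafellar \cite{Ro}, and the local conditions of Sorger \cite{So}. Stability conditions involving the value function are given in \cite{GGT} and, for the discrete-time linear quadratic regulator (LQR), in \cite{dB}. For $H_\infty$ tracking, a sufficient bound on $\alpha$ is due to Modares, Lewis and Jiang \cite{MLJ}.

The work closest to ours is that of Chen, Wang and Zhou \cite{CWZ}, who look for a bound in terms of eigenvalues. Let $\lambda_1,\dots,\lambda_n$ be the stable eigenvalues of the Hamiltonian matrix $H_0$ of the undiscounted LQR problem, and let $\bar\alpha=\min_j|\re\lambda_j|$. Their main result \cite[Theorem 4.1]{CWZ} concerns $\alpha<\bar\alpha$ and systems whose discounted $L_2$-gain is less than $\gamma$. It asserts that the stable manifold of the contact characteristic system is then $n$-dimensional and yields a smooth nonnegative stabilizing solution. (All our references are to the arXiv version of October 2024. We have not seen the later journal version.) Kunisch and Schr\"oder \cite{KS} have recently proved local smoothness for games of finite duration, and they refer to Chen, Wang and Zhou for the discounted infinite horizon case.

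\subsection{Main contributions}
The assertion of \cite[Theorem 4.1]{CWZ} is not correct as stated: it fails for the double integrator (Example \ref{x:double}). We replace it by Theorem \ref{t:main}, which has the same conclusion, reaches the limit of what the eigenvalues can guarantee in the cases listed below, and also applies beyond $\bar\alpha$. Throughout, the linearization is stabilizable, the weights are positive definite, and solutions are local. We write $\gamma_\alpha$ for the optimal attenuation level of the linearized system with discount $\alpha$.

\begin{enumerate}
\item[(1)] The relevant spectral quantity is
\[
\vartheta(\alpha)=\sum_{j=1}^n\arcsin\frac{\alpha}{|\re\lambda_j|},\qquad 0\le\alpha\le\bar\alpha .
\]
A smooth nonnegative stabilizing solution exists if $\gamma>\gamma_0$ and $\vartheta(\alpha)<\arccos(\gamma_0^2/\gamma^2)$. For $\gamma=\infty$ the threshold $\vartheta=\pi/2$ is optimal for \emph{every} prescribed real spectrum. In particular, for $\gamma=\infty$ the largest $c$ such that $\alpha<c\,\bar\alpha$ suffices in dimension $n$ is $c=\sin\frac{\pi}{2n}$. For finite $\gamma$ and $n\ge2$ the threshold is optimal up to a factor $\sqrt2$, and for matched disturbances we determine the optimal one. See Theorem \ref{t:main}(a),(b) and Theorem \ref{t:sharp}.

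\item[(2)] Let $\alpha$ be any discount factor, possibly larger than $\bar\alpha$, for which the discounted LQR closed loop is stable. Let $\chi_\alpha$ be the characteristic polynomial of that closed loop. Then the solution exists whenever
\[
\gamma>\gamma_\alpha\cosh\frac{\ell}{2},\qquad
\ell=\sup_{\omega\in\mathbb R}\log\left|\frac{\chi_\alpha(\alpha+i\omega)}{\chi_\alpha(i\omega)}\right| .
\]
The factor $\cosh(\ell/2)$ cannot be lowered for any $\ell>0$. See Theorem \ref{t:main}(c) and Theorem \ref{t:sharp}(iii).

\item[(3)] For $\vartheta<\pi/2$ we bound $\ell$ by an explicit function of $\vartheta$. This gives a condition in the data used in \cite{CWZ}, namely the spectrum of $H_0$ and the discounted gain. It is asymptotically optimal both as $\gamma_\alpha/\gamma\to0$ and as $\gamma_\alpha/\gamma\to1$. See Theorem \ref{t:main}(d) and Remark \ref{r:sharp}.
\end{enumerate}

The method is to attach a vector polynomial to an imaginary eigenvalue of the linearized characteristic system. The modulus of this polynomial is prescribed on a vertical line, and two of its values must form a large angle. We bound that angle with two classical tools. One is Potapov's factorization \cite{Po}. The other is the principle, going back to Gustafson \cite{Gu} and Krein \cite{Kr}, that turning angles of operators are subadditive over products. The passage from the linear to the nonlinear problem follows \cite{vdS,CWZ}.

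\subsection{Outline}
Section \ref{s:HJI} fixes the notation. Section \ref{s:stab} reduces existence to an eigenvalue count and gives the counterexample. The main theorem is proved in Section \ref{s:exist}, and its sharpness in Section \ref{s:sharp}. Section \ref{s:AC} treats the Allen-Cahn equation.

\section{The discounted HJI equation and its linearization}\label{s:HJI}

Let $f,g,k$ be $C^\infty$ near $0\in\mathbb R^n$, with $f(0)=0$. We consider
\[
\dot x=f(x)+g(x)u+k(x)d,\qquad
J=\int_0^\infty e^{-\alpha t}\bigl(x^TQx+u^TWu-\gamma^2d^TGd\bigr)dt .
\]
Here $u$ is the control, $d$ is the disturbance, $Q,W,G$ are positive definite, $\alpha\ge0$ and $\gamma\in(0,\infty]$. The value $\gamma=\infty$, that is $\gamma^{-2}=0$, stands for the problem without disturbance. Put
\[
R_\gamma(x)=gW^{-1}g^T-\gamma^{-2}kG^{-1}k^T,\qquad
\mathcal H(x,p)=p^Tf(x)-\tfrac14p^TR_\gamma(x)p+x^TQx .
\]
The discounted HJI equation and its contact characteristic system are
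\begin{gather}
\mathcal H(x,V_x)-\alpha V=0,\label{e:HJI}\\
\dot x=\mathcal H_p,\qquad \dot p=\alpha p-\mathcal H_x,\qquad \dot y=p^T\mathcal H_p .\label{e:char}
\end{gather}

Let $A=f_x(0)$, $B=g(0)$, $D=k(0)$ and $R=R_\gamma(0)$. \emph{We always assume that $(A,B)$ is stabilizable.} A matrix or polynomial is called Hurwitz if all its eigenvalues or zeros have negative real part. Eigenvalues with negative real part are called stable, and are counted with multiplicity. The first two equations of \eqref{e:char} have the linear part
\[
H_c(\alpha,\gamma)=\begin{bmatrix}A&-\frac12R\\-2Q&\alpha I-A^T\end{bmatrix},
\qquad\text{and we set } H_0=H_c(0,\infty).
\]
The associated Riccati equation is
\begin{equation}\label{e:GARE}
Q+A^TP+PA-\alpha P-PRP=0 .
\end{equation}
(Our $P$ is half of the matrix used in \cite{CWZ}.) The optimal attenuation level is
\[
\gamma_\alpha=\inf_L\ \sup_{\re s\ge\alpha/2}
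\left\|\begin{bmatrix}Q^{1/2}\\W^{1/2}L\end{bmatrix}(sI-A-BL)^{-1}DG^{-1/2}\right\|,
\]
where $L$ runs over the matrices for which $A+BL-\frac\alpha2I$ is Hurwitz. Clearly $\gamma_\alpha\le\gamma_0<\infty$. If $\gamma>\gamma_\alpha$, some linear feedback gives the linearized system a discounted $L_2$-gain less than $\gamma$. The gain hypothesis of \cite[Theorem 4.1]{CWZ} is used there in the form $\gamma>\gamma_\alpha$.

We need the state feedback $H_\infty$ theorem, applied to $A-\frac\alpha2I$. For $\gamma=\infty$ it is the usual LQR theorem.

\begin{prop}[\cite{DGKF}, {\cite[Theorem 8]{vdS}}]\label{p:Hinf}
Equation \eqref{e:GARE} has a symmetric solution $P\ge0$ with $A-RP-\frac\alpha2I$ Hurwitz if and only if $\gamma>\gamma_\alpha$. This solution is unique.
\end{prop}

We denote it by $P_{\alpha,\gamma}$. It is positive definite, since $Px=0$ and \eqref{e:GARE} give $x^TQx=0$. Set
\[
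A_{\alpha,\gamma}=A-RP_{\alpha,\gamma},\qquad \chi_\alpha(s)=\det(sI-A_{\alpha,\infty}).
\]
The zeros of $\chi_\alpha$ lie in $\re s<\alpha/2$.

\begin{remark}\label{r:matched}
If $R\ge\varepsilon BW^{-1}B^T$ for some $\varepsilon>0$, then $\gamma>\gamma_0$. Indeed, \eqref{e:GARE} with $\alpha=0$ is then the LQR equation of the stabilizable pair $(A,R^{1/2})$, so it has a solution as in Proposition \ref{p:Hinf}.
\end{remark}

For every symmetric solution $P$ of \eqref{e:GARE},
\begin{equation}\label{e:tri}
\begin{bmatrix}I&0\\-2P&I\end{bmatrix}H_c(\alpha,\gamma)\begin{bmatrix}I&0\\2P&I\end{bmatrix}
=\begin{bmatrix}A-RP&-\frac12R\\0&\alpha I-(A-RP)^T\end{bmatrix}.
\end{equation}
If $\chi$ is the characteristic polynomial of $A-RP$, it follows that
\begin{equation}\label{e:det}
(-1)^n\det(sI-H_c(\alpha,\gamma))=\chi(s)\chi(\alpha-s).
\end{equation}
In particular $H_0$ is always hyperbolic, so condition $(\mathbf C_1)$ of \cite{CWZ} is automatic. The stable eigenvalues $\lambda_1,\dots,\lambda_n$ of $H_0$ are the zeros of $\chi_0$.

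\section{Stabilizing solutions and the stable manifold}\label{s:stab}

\begin{definition}
A $C^2$ solution $V$ of \eqref{e:HJI} near $0$ is \emph{stabilizing} if $V_x(0)=0$ and the origin is asymptotically stable for
\begin{equation}\label{e:closed}
\dot x=f(x)-\tfrac12R_\gamma(x)V_x(x).
\end{equation}
We say that \emph{property $(\mathbf S)$} holds if \eqref{e:HJI} has a $C^\infty$ solution $V$ near $0$ such that
\begin{itemize}
\item $V(0)=0$ and $V(x)>0$ for $x\neq0$;
\item the origin is exponentially stable for \eqref{e:closed};
\item the local stable manifold of \eqref{e:char} at $(0,0,0)$, formed by the orbits that stay near this point and converge to it, is the $n$-dimensional graph $\{(x,V_x(x),V(x))\}$.
\end{itemize}
\end{definition}

The notion of stabilizing solution is that of \cite{CWZ}, so \eqref{e:closed} includes the worst disturbance. Property $(\mathbf S)$ contains the conclusion of \cite[Theorem 4.1]{CWZ}.

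\begin{prop}\label{p:crit}
The following are equivalent:
\begin{enumerate}
\item[(i)] property $(\mathbf S)$ holds;
\item[(ii)] $\gamma>\gamma_\alpha$ and $A_{\alpha,\gamma}$ is Hurwitz;
\item[(iii)] $\gamma>\gamma_\alpha$ and $H_c(\alpha,\gamma)$ has $n$ stable eigenvalues.
\end{enumerate}
Moreover, if $(-1)^n\det H_c(\alpha,\gamma)<0$, then \eqref{e:HJI} has no stabilizing solution, of any sign.
\end{prop}

\begin{proof}
For $P=P_{\alpha,\gamma}$, the spectrum of the lower diagonal block in \eqref{e:tri} lies in $\re s>\alpha/2$. Hence (ii) and (iii) are equivalent.

Let $V$ be stabilizing and put $P=\frac12V_{xx}(0)$. The quadratic terms of \eqref{e:HJI} give \eqref{e:GARE}, and the linear part of \eqref{e:closed} is $A-RP$. Its characteristic polynomial $\chi$ has no positive zero, so $\chi(0)\chi(\alpha)\ge0$. By \eqref{e:det}, this proves the last assertion. Under (i) we have in addition that $P\ge0$ and $A-RP$ is Hurwitz, so Proposition \ref{p:Hinf} gives (ii).

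Assume (ii). By \eqref{e:tri}, $H_c(\alpha,\gamma)$ is hyperbolic, and its stable subspace is the graph of $2P_{\alpha,\gamma}$. So the local stable manifold of the first two equations in \eqref{e:char} is the graph of a $C^\infty$ map $p(x)=2P_{\alpha,\gamma}x+O(|x|^2)$ over a small forward invariant ellipsoid.

Take two solutions $(\xi_1,\eta_1)$ and $(\xi_2,\eta_2)$ of the variational equation along an orbit in this graph. The quantity $w=\eta_1^T\xi_2-\eta_2^T\xi_1$ satisfies $\dot w=\alpha w$. If both solutions are tangent to the graph, they tend to zero. Since $\alpha\geq0$, this forces $w\equiv0$. Thus the Jacobian $p_x$ is symmetric, and $p=V_x$ for a smooth function $V=x^TP_{\alpha,\gamma}x+O(|x|^3)$.

Invariance of the graph means that $p_x\mathcal H_p=\alpha p-\mathcal H_x$. Therefore $\mathcal H(x,V_x)-\alpha V$ has zero gradient, and \eqref{e:HJI} follows. Finally, $y(t)-V(x(t))$ is constant along any orbit of \eqref{e:char} over the graph. So $y(t)\to0$ exactly when $y=V(x)$. After shrinking the ellipsoid we obtain (i).
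\end{proof}

Most of our examples have the following form. Let $a$ be a real monic polynomial of degree $n$, and let $Q>0$. The \emph{companion system} of $(a,Q)$ is
\[
a(\tfrac{d}{dt})\zeta=u+d,\qquad x=(\zeta,\dot\zeta,\dots,\zeta^{(n-1)})^T,\qquad W=G=1 .
\]
It is controllable, and $B=D=e_n$. By Remark \ref{r:matched}, $\gamma_\alpha\le\gamma_0\le1$. With $v(s)=(1,s,\dots,s^{n-1})^T$ we have $(sI-A)^{-1}e_n=v(s)/a(s)$. Taking a Schur complement gives
\begin{equation}\label{e:comp}
(-1)^n\det(sI-H_c(\alpha,\gamma))=a(s)a(\alpha-s)+(1-\gamma^{-2})\,v(\alpha-s)^TQv(s).
\end{equation}

\begin{example}\label{x:double}
Take $a(s)=s^2$ and $Q=\left[\begin{smallmatrix}1&-4/3\\-4/3&2\end{smallmatrix}\right]$. With $z=s(\alpha-s)$, the polynomial \eqref{e:comp} is
\[
z^2+(1-\gamma^{-2})\bigl(2z+1-\tfrac43\alpha\bigr).
\]
For $\alpha=0$ and $\gamma=\infty$ it equals $(1-s^2)^2$, so $\bar\alpha=1$. Now let $\frac34<\alpha<1$ and $1<\gamma\le\infty$. All hypotheses of \cite[Theorem 4.1]{CWZ} hold. However $\det H_c(\alpha,\gamma)<0$, so there is no stabilizing solution. The two roots $z$ are real and of opposite signs. Hence $H_c(\alpha,\gamma)$ is even hyperbolic, but it has only one stable eigenvalue.
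\end{example}

\begin{remark}
The argument in \cite{CWZ} equates the norm of the resolvent of $H_0$ with its spectral radius, which may fail for non-normal matrices. It also concerns the matrix $H_c(\alpha,\infty)-\frac\alpha2I$, whereas the eigenvalues to be counted are those of $H_c(\alpha,\gamma)$.
\end{remark}

\section{Existence of a nonnegative stabilizing solution}\label{s:exist}

\subsection{Vector polynomials with prescribed modulus}
On $\mathbb C^N$ write $\ip xy=y^*x$. For nonzero $x,y$ let
\[
\angle(x,y)=\arccos\frac{|\ip xy|}{|x||y|}.
\]
This is the Fubini-Study distance between complex lines, so it satisfies the triangle inequality. If $0\le K\le I$, then $\|2K-I\|\le1$, which gives the Buzano-type inequality
\begin{equation}\label{e:buz}
|\ip{Kx}{y}|\le\tfrac12\bigl(|\ip xy|+|x||y|\bigr).
\end{equation}
For $\re t\ge0$ define $\theta(t)\in[0,\frac\pi2]$ by
\begin{equation}\label{e:theta}
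\sin\theta(t)=\frac{|1+t|-|1-t|}{2}=\frac{2\re t}{|1+t|+|1-t|}.
\end{equation}
For real $t\ge0$ we have $\theta(t)=\arcsin\min\{t,1\}$.

In this subsection $\mu_1,\dots,\mu_n$ have positive real parts, $c>0$, and $\varphi:\mathbb C\to\mathbb C^N$ is a polynomial with
\begin{equation}\label{e:mod}
|\varphi(z)|=c\prod_{j=1}^n|z+\mu_j|\qquad\text{for all }z\in i\mathbb R .
\end{equation}
The first lemma is a form of Potapov's factorization \cite{Po}. We include its short proof.

\begin{lemma}\label{l:fact}
There are orthogonal projections $\Pi_1,\dots,\Pi_n$ such that
\[
\varphi(z)=E_1(z)\cdots E_n(z)\varphi(0),\qquad
E_j(z)=\Bigl(1+\frac z{\mu_j}\Bigr)(I-\Pi_j)+\Bigl(1-\frac z{\bar\mu_j}\Bigr)\Pi_j .
\]
\end{lemma}

\begin{proof}
For $n=0$, $\varphi$ is bounded on a line and hence constant. Let $n\ge1$. The polynomials $\ip{\varphi(z)}{\varphi(-\bar z)}$ and $c^2\prod_j(\mu_j+z)(\bar\mu_j-z)$ agree on $i\mathbb R$, hence everywhere. So $\varphi(-\mu_1)\perp\varphi(\bar\mu_1)$. Let $\Pi_1$ project onto the span of $\varphi(-\mu_1)$. Then
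\[
\tilde\varphi(z)=\frac{(I-\Pi_1)\varphi(z)}{1+z/\mu_1}+\frac{\Pi_1\varphi(z)}{1-z/\bar\mu_1}
\]
is a polynomial, $\varphi=E_1\tilde\varphi$, and $\tilde\varphi(0)=\varphi(0)$. On $i\mathbb R$ the two denominators are complex conjugates. Thus $\tilde\varphi$ satisfies \eqref{e:mod} with $\mu_2,\dots,\mu_n$ and a new constant, and induction applies.
\end{proof}

\begin{lemma}\label{l:angle}
If $0\le r<\min_j\re\mu_j$, then $\varphi(r)\ne0$ and
\[
\angle(\varphi(0),\varphi(r))\le\sum_{j=1}^n\theta(r/\mu_j).
\]
\end{lemma}

\begin{proof}
Fix $j$, and put $t=r/\mu_j$, $z_1=1+t$, $z_2=1-\bar t$. Since $|t|<1$, the matrix $E_j(r)$ is invertible. Let $x$ be a unit vector and $\tau=|(I-\Pi_j)x|^2$. As in the Kantorovich inequality,
\[
\sin^2\angle(x,E_j(r)x)=\frac{\tau(1-\tau)|z_1-z_2|^2}{\tau|z_1|^2+(1-\tau)|z_2|^2}
\le\frac{|z_1-z_2|^2}{(|z_1|+|z_2|)^2}=\sin^2\theta(t).
\]
The inequality follows from $(\tau|z_1|-(1-\tau)|z_2|)^2\ge0$. Now use Lemma \ref{l:fact} and the triangle inequality.
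\end{proof}

The next lemma compares two points that are symmetric about the line. Here it is hyperbolic angles that add up.

\begin{lemma}\label{l:hyp}
If $0\le r<\min_j\re\mu_j$, then $\ip{\varphi(r)}{\varphi(-r)}\ne0$ and
\[
|\varphi(r)||\varphi(-r)|\le\cosh\Bigl(\sum_{j=1}^nl_j\Bigr)\,|\ip{\varphi(r)}{\varphi(-r)}|,
\qquad l_j=\log\Bigl|\frac{\mu_j+r}{\mu_j-r}\Bigr| .
\]
\end{lemma}

\begin{proof}
For vectors with $C=|\ip xy|\ne0$, define $\delta=\delta(x,y)\ge0$ by
\[
|x|^2+|y|^2=2C\cosh\delta .
\]
Fix $j$. Put $x'=E_j(r)x$, $y'=E_j(-r)y$, $\beta_\pm=|1\pm r/\mu_j|$ and $\Sigma=I-2\Pi_j$. Then $\beta_+/\beta_-=e^{l_j}\ge1$. Since $E_j(-r)^*E_j(r)=(1+r/\mu_j)(1-r/\bar\mu_j)I$, we have $|\ip{x'}{y'}|=\beta_+\beta_-C\neq0$. Also
\[
|x'|^2+|y'|^2=\beta_+\beta_-\Bigl[(|x|^2+|y|^2)\cosh l_j+\bigl(\ip{\Sigma x}{x}-\ip{\Sigma y}{y}\bigr)\sinh l_j\Bigr].
\]
After multiplying $y$ by a unimodular number, we may assume that $\ip xy=C$. Then
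\[
\ip{\Sigma x}{x}-\ip{\Sigma y}{y}=\re\ip{\Sigma(x+y)}{x-y}\le|x+y||x-y|=2C\sinh\delta .
\]
The addition formula for $\cosh$ now gives $\delta(x',y')\le\delta(x,y)+l_j$. Starting from $x=y=\varphi(0)$, where $\delta=0$, Lemma \ref{l:fact} yields $\delta(\varphi(r),\varphi(-r))\le\sum_jl_j$. The claim follows because $2|x||y|\le|x|^2+|y|^2$.
\end{proof}

\subsection{The linearized system}
Linear changes of the variables $x,u,d$ do not affect $\gamma_\alpha$, $\chi_\alpha$ or the spectrum of $H_c(\alpha,\gamma)$. In this subsection and in the proof of Theorem \ref{t:main} we may therefore take $Q,W,G$ to be identity matrices. Put
\[
F(s)=\begin{bmatrix}sI-A^T\\B^T\end{bmatrix},
\qquad M_{\alpha,\gamma}(s)=sI-A^T-P_{\alpha,\gamma}^{-1}\quad(\gamma>\gamma_\alpha).
\]
The two lower blocks of $sI-H_c(\alpha,\gamma)$ now commute. Therefore, whenever $s+\bar w=\alpha$,
\begin{equation}\label{e:detF}
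(-1)^n\det(\bar wI-H_c(\alpha,\gamma))=\det\bigl(F(w)^*F(s)-\gamma^{-2}DD^T\bigr).
\end{equation}
Part (i) of the next lemma is a two-variable form of the usual spectral factorization attached to a Riccati equation.

\begin{lemma}\label{l:spec}
\begin{enumerate}
\item[(i)] If $\gamma>\gamma_\alpha$, then for all $s,w\in\mathbb C$,
\begin{equation}\label{e:spec}
F(w)^*F(s)=M_{\alpha,\gamma}(w)^*M_{\alpha,\gamma}(s)+\gamma^{-2}DD^T+(s+\bar w-\alpha)P_{\alpha,\gamma}^{-1}.
\end{equation}
\item[(ii)] Let $\alpha\geq0$, $s_0\in i\mathbb R$ and $q\in\mathbb C^n\setminus\{0\}$. There are $c>0$ and a polynomial $\xi:\mathbb C\to\mathbb C^n$ with $\xi(s_0)=q$ such that $|F(s)\xi(s)|=c|\chi_\alpha(s)|$ on the line $\re s=\alpha/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=P_{\alpha,\gamma}$ and $Y=P^{-1}$. Multiplying \eqref{e:GARE} by $Y$ on both sides gives $Y^2+AY+YA^T=R+\alpha Y$. Hence
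\[
M_{\alpha,\gamma}(w)^*M_{\alpha,\gamma}(s)=(\bar wI-A)(sI-A^T)+R-(s+\bar w-\alpha)Y,
\]
which is (i).

Equation \eqref{e:GARE} also gives $A^T+Y=\alpha I-PA_{\alpha,\gamma}P^{-1}$. For $M=M_{\alpha,\infty}$ this implies $\det M(s)=(-1)^n\chi_\alpha(\alpha-s)$. Since $\re(\alpha-s_0)\ge\alpha/2$, the matrix $M(s_0)$ is invertible. So we can choose $e\neq0$ such that $\xi(s)=(\operatorname{adj}M(s))e$ satisfies $\xi(s_0)=q$. On the line $\re s=\alpha/2$ we have $\alpha-s=\bar s$. There, (i) with $\gamma=\infty$ and $w=s$ gives
\[
|F(s)\xi(s)|=|M(s)\xi(s)|=|e|\,|\chi_\alpha(s)| .\qedhere
\]
\end{proof}

\subsection{The main theorem}
Define
\[
\Theta(\alpha)=\sup_{\omega\in\mathbb R}\sum_{j=1}^n\theta\Bigl(\frac{\alpha}{i\omega-\lambda_j}\Bigr).
\]
This refinement of $\vartheta$ has three elementary properties.

First, \eqref{e:theta} gives $\sin\theta(t)\le\re t$. Hence $\Theta(\alpha)\le\vartheta(\alpha)$ for $\alpha\le\bar\alpha$, with equality if all $\lambda_j$ are real.

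Secondly, taking $\omega=\operatorname{Im}\lambda_j$ shows that $\Theta(\alpha)<\pi/2$ implies $\alpha<\bar\alpha$.

Thirdly, $\Theta$ is nondecreasing. Indeed,
\[
\sin\theta(\alpha/\mu)=\frac{2\re\mu^{-1}}{|\alpha^{-1}+\mu^{-1}|+|\alpha^{-1}-\mu^{-1}|},
\]
and the denominator is an even convex function of $\alpha^{-1}$.

When $\chi_\alpha$ is Hurwitz, and for $0\le t<\pi/2$, we also define
\[
\ell(\alpha)=\sup_{\omega\in\mathbb R}\log\left|\frac{\chi_\alpha(\alpha+i\omega)}{\chi_\alpha(i\omega)}\right|,
\qquad
\Lambda(t)=t+\log\frac{1+\sin^2t}{\cos^3t}.
\]

\begin{theorem}\label{t:main}
Let $(A,B)$ be stabilizable, $Q,W,G>0$, $\alpha\ge0$ and $\gamma\in(0,\infty]$. Property $(\mathbf S)$ holds under each of the following conditions.
\begin{enumerate}
\item[(a)] $\gamma>\gamma_0$ and $\Theta(\alpha)<\arccos(\gamma_0^2/\gamma^2)$. The last inequality holds if $\vartheta(\alpha)<\arccos(\gamma_0^2/\gamma^2)$, and in particular if
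\[
\alpha<\bar\alpha\,\sin\Bigl(\frac1n\arccos\frac{\gamma_0^2}{\gamma^2}\Bigr).
\]
\item[(b)] For some $\rho\in(0,1)$, the disturbance is matched in the sense that $\gamma^{-2}DG^{-1}D^T\le\rho^2BW^{-1}B^T$, and $\Theta(\alpha)<2\arctan\sqrt{1-\rho^2}$.
\item[(c)] $\chi_\alpha$ is Hurwitz and $\gamma>\gamma_\alpha\cosh\bigl(\frac12\ell(\alpha)\bigr)$.
\item[(d)] $\alpha<\bar\alpha$, $\vartheta(\alpha)<\pi/2$ and $\gamma>\gamma_\alpha\cosh\bigl(\frac12\Lambda(\vartheta(\alpha))\bigr)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1. Under (a), (b) or (c), the matrix $H_c(\alpha,\gamma)$ is hyperbolic.}
Suppose that $-i\omega$ is an eigenvalue, with $\omega$ real. Put $s_0=i\omega$ and $s_1=\alpha+i\omega$, so that $s_1+\bar s_0=\alpha$. By \eqref{e:detF} there is $q\ne0$ with
\[
q^*\bigl(F(s_0)^*F(s_1)-\gamma^{-2}DD^T\bigr)=0 .
\]
Thus every polynomial $\xi$ with $\xi(s_0)=q$ satisfies
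\begin{equation}\label{e:null}
\Gamma:=\ip{F(s_1)\xi(s_1)}{F(s_0)\xi(s_0)}=\gamma^{-2}\ip{D^T\xi(s_1)}{D^T\xi(s_0)} .
\end{equation}

In cases (a) and (b) we have $\Theta=\Theta(\alpha)<\pi/2$, hence $\alpha<\bar\alpha$. Take $\xi$ from Lemma \ref{l:spec}(ii) \emph{with discount factor $0$}. Then $\varphi(z)=F(s_0+z)\xi(s_0+z)$ satisfies \eqref{e:mod} with $\mu_j=i\omega-\lambda_j$. By Lemma \ref{l:angle},
\begin{equation}\label{e:lower}
|\Gamma|\ge|\varphi(\alpha)||\varphi(0)|\cos\Theta>0 .
\end{equation}

\emph{Case (a).} Apply \eqref{e:spec} with discount factor $0$, with $w=s$, and with a level decreasing to $\gamma_0$. This gives $|D^Tx|\le\gamma_0|F(s)x|$ for all $x\in\mathbb C^n$ and $\re s\ge0$. So \eqref{e:null} implies $|\Gamma|\le(\gamma_0/\gamma)^2|\varphi(\alpha)||\varphi(0)|$. Together with \eqref{e:lower} we obtain $\cos\Theta\le\gamma_0^2/\gamma^2$, contrary to (a).

\emph{Case (b).} The matching condition gives $\gamma^{-2}DD^T=\rho^2BK_1B^T$ for some $0\le K_1\le I$. With $K=\operatorname{diag}(0,K_1)$, equation \eqref{e:null} reads $\Gamma=\rho^2\ip{K\varphi(\alpha)}{\varphi(0)}$. By \eqref{e:buz} and \eqref{e:lower},
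\[
1\le\frac{\rho^2}{2}\Bigl(1+\frac1{\cos\Theta}\Bigr),
\qquad\text{that is,}\qquad \tan^2\frac\Theta2\ge1-\rho^2 .
\]
This contradicts (b).

\emph{Case (c).} Write $\ell=\ell(\alpha)$. Choose a finite $\gamma'>\gamma_\alpha$ such that $\rho=\gamma'/\gamma$ satisfies $\rho\cosh(\ell/2)<1$. This time take $\xi$ from Lemma \ref{l:spec}(ii) \emph{with discount factor $\alpha$}, and set
\[
\psi(s)=\begin{bmatrix}M_{\alpha,\gamma'}(s)\xi(s)\\ D^T\xi(s)/\gamma'\end{bmatrix}.
\]
By \eqref{e:spec} at the level $\gamma'$, we have $\ip{\psi(s)}{\psi(w)}=\ip{F(s)\xi(s)}{F(w)\xi(w)}$ whenever $s+\bar w=\alpha$. Hence $\ip{\psi(s_1)}{\psi(s_0)}=\Gamma$, and $|\psi|=c|\chi_\alpha|$ on the line $\re s=\alpha/2$.

Let $\eta_1,\dots,\eta_n$ be the zeros of $\chi_\alpha$. Then $z\mapsto\psi(\frac\alpha2+i\omega+z)$ satisfies \eqref{e:mod} with $\mu_j=\frac\alpha2+i\omega-\eta_j$. Since $\chi_\alpha$ is Hurwitz, $\re\mu_j>\alpha/2$. Lemma \ref{l:hyp} with $r=\alpha/2$ gives
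\[
\Gamma\neq0,\qquad |\psi(s_1)||\psi(s_0)|\le|\Gamma|\cosh\ell .
\]
With $K=\operatorname{diag}(0,I)$, equation \eqref{e:null} reads $\Gamma=\rho^2\ip{K\psi(s_1)}{\psi(s_0)}$. By \eqref{e:buz},
\[
1\le\tfrac12\rho^2(1+\cosh\ell)=\rho^2\cosh^2(\ell/2)<1,
\]
a contradiction.

\emph{Step 2. Each of (a), (b), (c) implies $(\mathbf S)$.}
In all three cases $\gamma>\gamma_\alpha$; for (b) this follows from Remark \ref{r:matched}. Conditions (a) and (b) persist when $\alpha$ and $\gamma^{-2}$ decrease to $0$. By Step 1, $H_c(\alpha,\gamma)$ is then joined to $H_0$ by a path of hyperbolic matrices. Condition (c) persists when $\gamma^{-2}$ decreases to $0$, so in that case $H_c(\alpha,\gamma)$ is joined to $H_c(\alpha,\infty)$ by such a path. By \eqref{e:det}, the end point has $n$ stable eigenvalues in each case. So does $H_c(\alpha,\gamma)$, and Proposition \ref{p:crit} applies.

\emph{Step 3. Condition (d) implies (c).}
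Write $\vartheta=\vartheta(\alpha)$. By (a) with $\gamma=\infty$ and Proposition \ref{p:crit}, $\chi_\alpha$ is Hurwitz. It remains to prove that $\ell(\alpha)\le\Lambda(\vartheta)$.

Let $\Phi(s)$ be the vector of all $n\times n$ minors of $F(s)$. The Cauchy-Binet formula, \eqref{e:detF} and \eqref{e:det} give, for every $\beta\ge0$,
\begin{equation}\label{e:CB}
\ip{\Phi(s)}{\Phi(w)}=\chi_\beta(s)\overline{\chi_\beta(w)}\qquad\text{if }s+\bar w=\beta .
\end{equation}
In particular $|\Phi|=|\chi_0|$ on $i\mathbb R$. By Lemma \ref{l:fact}, the function $\Psi=\Phi/\chi_0$ has the form $\Psi=T_1\cdots T_ne$, where $|e|=1$ and
\[
T_j(s)=I-\Pi_j+b_j(s)\Pi_j,\qquad b_j(s)=\frac{1+s/\bar\lambda_j}{1-s/\lambda_j}.
\]
Note that $1-|b_j(s)|^2=4\re s\,|\re\lambda_j|/|s-\lambda_j|^2$. A telescoping sum therefore gives
\begin{equation}\label{e:X}
1-|\Psi(s)|^2=2\re s\,|X(s)|^2,\qquad
X=\Bigl(\frac{\sqrt{2|\re\lambda_j|}}{s-\lambda_j}\,\Pi_jT_{j+1}\cdots T_ne\Bigr)_{j=1}^n .
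\end{equation}

Let $Z=\chi_\alpha/\chi_0$. Both $Z$ and $X$ are rational and bounded on $\re s\ge0$. By \eqref{e:CB} and \eqref{e:X}, $|Z|^2+\alpha|X|^2=1$ on the line $\re s=\alpha/2$. By the maximum principle, $|Z|^2+\alpha|X|^2\le1$ to the right of this line.

Fix $\omega\in\mathbb R$, and put $s_0=i\omega$, $s_1=\alpha+i\omega$ and $\kappa=|\Psi(s_1)|\le1$. Using \eqref{e:X} at $s_1$, we get
\[
|Z(s_1)|^2\le\tfrac12(1+\kappa^2).
\]
On the other hand, \eqref{e:CB} and Lemma \ref{l:angle}, applied to $z\mapsto\Phi(s_0+z)$, give
\[
|Z(s_1)Z(s_0)|=|\ip{\Psi(s_1)}{\Psi(s_0)}|\ge\kappa\cos\vartheta .
\]
Let $t_j=\alpha/(i\omega-\lambda_j)$ and $\vartheta_j=\arcsin(\alpha/|\re\lambda_j|)$, so that $|t_j|\le\sin\vartheta_j$. The function $\log\frac{1+\sin t}{1-\sin t}$ is convex on $[0,\frac\pi2)$ and vanishes at $0$, so it is superadditive. Hence
\[
\kappa\ge\prod_j|b_j(s_1)|=\prod_j\frac{|1-t_j|}{|1+t_j|}
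\ge\prod_j\frac{1-\sin\vartheta_j}{1+\sin\vartheta_j}\ge\frac{1-\sin\vartheta}{1+\sin\vartheta}.
\]
Also $|\chi_0(s_1)/\chi_0(s_0)|=\prod_j|1+t_j|\le e^\vartheta$. Altogether,
\[
\left|\frac{\chi_\alpha(s_1)}{\chi_\alpha(s_0)}\right|
\le e^\vartheta\frac{|Z(s_1)|^2}{|Z(s_1)Z(s_0)|}
\le e^\vartheta\,\frac{\kappa+\kappa^{-1}}{2\cos\vartheta}
\le e^\vartheta\,\frac{1+\sin^2\vartheta}{\cos^3\vartheta}.
\]
Thus $\ell(\alpha)\le\Lambda(\vartheta)$.
\end{proof}

\begin{remark}
The range in (a) need not shrink as $n$ grows. Since $\arcsin t\le\frac\pi2t$ on $[0,1]$, for $\gamma=\infty$ it is enough that $\alpha\sum_j|\re\lambda_j|^{-1}<1$. This is uniform in $n$ if, for instance, $|\re\lambda_j|\ge cj^2$ with a fixed $c>0$. In (c) there is no restriction of the form $\alpha<\bar\alpha$. By Proposition \ref{p:crit}, the hypothesis that $\chi_\alpha$ is Hurwitz is necessary for $(\mathbf S)$ at $\gamma=\infty$.
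\end{remark}

\section{Sharpness of the bounds}\label{s:sharp}

We construct extremal systems by reversing the factorization of Lemma \ref{l:fact}.

\begin{lemma}\label{l:real}
Let $\mu_1,\dots,\mu_n>0$ and $\gamma\in(1,\infty]$. Let $a,b$ be real polynomials, with $a$ monic of degree $n$ and $\deg b<n$. Suppose that $|a(i\omega)|^2+|b(i\omega)|^2=\prod_j(\omega^2+\mu_j^2)$ for all real $\omega$, and that
\begin{equation}\label{e:neg}
a(0)a(\alpha)+(1-\gamma^{-2})\,b(0)b(\alpha)<0 .
\end{equation}
Then some companion system with $Q>0$ has $\lambda_j=-\mu_j$ for all $j$, and $(-1)^n\det H_c(\alpha,\gamma)<0$.
\end{lemma}

\begin{proof}
For $0\le m\le n$ let $\pi_m(s)=\prod_{j\le m}(s-\mu_j)\prod_{j>m}(s+\mu_j)$. These polynomials are linearly independent, because for $m\geq1$ the quotient $\pi_m/\pi_0$ has a pole at $-\mu_m$ of higher order than all earlier quotients. For $0<\varepsilon<1$ put
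\[
K_\varepsilon(s,w)=(1-\varepsilon)\bigl(a(s)a(w)+b(s)b(w)\bigr)+\frac{\varepsilon}{n+1}\sum_{m=0}^n\pi_m(s)\pi_m(w).
\]
The coefficient matrix of $K_\varepsilon$ is positive definite, and the coefficient of $s^nw^n$ is $1$. Completing the square, we obtain
\[
K_\varepsilon(s,w)=a_\varepsilon(s)a_\varepsilon(w)+v(w)^TQ_\varepsilon v(s),
\]
where $Q_\varepsilon>0$ and the monic polynomial $a_\varepsilon$ is the coefficient of $w^n$.

Since $K_\varepsilon(s,-s)=\prod_j(\mu_j^2-s^2)$, formula \eqref{e:comp} shows that the companion system of $(a_\varepsilon,Q_\varepsilon)$ has $\lambda_j=-\mu_j$. As $\varepsilon\to0$, we have $a_\varepsilon\to a$ and $v(w)^TQ_\varepsilon v(s)\to b(s)b(w)$. So for small $\varepsilon$ the polynomial \eqref{e:comp} is negative at $s=0$.
\end{proof}

\begin{theorem}\label{t:sharp}
\begin{enumerate}
\item[(i)] Let $\mu_1,\dots,\mu_n>0$, and let $\alpha^*\in(0,\min_j\mu_j]$ solve $\sum_j\arcsin(\alpha^*/\mu_j)=\pi/2$. For every $\alpha>\alpha^*$ there is a companion system with $\lambda_j=-\mu_j$ that has no stabilizing solution for $\gamma=\infty$, nor for any sufficiently large finite $\gamma$.
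\item[(ii)] Let $n\ge2$, $0<\rho<1$ and $\mu_1,\dots,\mu_{n-1}>\alpha>0$, and suppose that
\[
\sum_{j<n}\arcsin(\alpha/\mu_j)>2\arctan\sqrt{1-\rho^2}.
\]
For every sufficiently large $\mu_n$ there is a companion system with $\lambda_j=-\mu_j$ that has no stabilizing solution for $\gamma=1/\rho$.
\item[(iii)] For all $\alpha>0$ and $\ell>0$ there is a scalar linear system with $\chi_\alpha$ Hurwitz, $\ell(\alpha)=\ell$ and $\gamma_\alpha=1$, for which $(\mathbf S)$ holds if and only if $\gamma>\cosh(\ell/2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a unit vector $e\in\mathbb R^2$ and orthogonal reflections $\Sigma_1,\dots,\Sigma_n$ of $\mathbb R^2$, let
\[
\varphi(s)=(\mu_nI+s\Sigma_n)\cdots(\mu_1I+s\Sigma_1)e .
\]
Then $|\varphi(i\omega)|^2=\prod_j(\omega^2+\mu_j^2)$, and $\varphi(0)$ is a positive multiple of $e$. The leading coefficient of $\varphi$ is the unit vector $e_\infty=\Sigma_n\cdots\Sigma_1e$. Let $a,b$ be the coordinates of $\varphi$ in an orthonormal basis whose first vector is $e_\infty$. By Lemma \ref{l:real} and Proposition \ref{p:crit}, for (i) and (ii) we only have to achieve \eqref{e:neg}.

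Fix $x\ne0$. As $\Sigma$ runs over all reflections, $(\mu I+\alpha\Sigma)x$ runs over the circle with centre $\mu x$ and radius $\alpha|x|$. So if $\alpha\le\mu$, one factor can turn $x$ counterclockwise by any angle in $[0,\arcsin(\alpha/\mu))$. If $\alpha>\mu$, it can turn $x$ by any angle.

(i) Since $\alpha>\alpha^*$, we can choose the reflections successively so that $\varphi(\alpha)$ makes an obtuse angle with $e$. This is \eqref{e:neg} for $\gamma=\infty$. For the resulting system, the sign of $\det H_c(\alpha,\gamma)$ is the same for all large $\gamma$, by continuity.

(ii) Choose $\Sigma_1,\dots,\Sigma_{n-1}$ so that, at $s=\alpha$, the first $n-1$ factors turn $e$ by an angle $\beta$ with $2\arctan\sqrt{1-\rho^2}<\beta<\pi$. Choose $\Sigma_n$ so that $e_\infty$ is orthogonal to the bisector of this angle. As $\mu_n\to\infty$, the last factor divided by $\mu_n$ tends to $I$. Hence
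\[
\frac{a(0)a(\alpha)+(1-\rho^2)b(0)b(\alpha)}{|\varphi(0)||\varphi(\alpha)|}
\longrightarrow-\sin^2\frac\beta2+(1-\rho^2)\cos^2\frac\beta2<0 .
\]

(iii) Define $\nu>\alpha/2$ by $\tanh(\ell/2)=\alpha/(2\nu)$. Take $A=\alpha/2$, $B=D=\nu$ and $Q=W=G=1$. Equation \eqref{e:GARE} becomes $(1-\gamma^{-2})\nu^2P^2=1$. Thus $\gamma_\alpha=1$, and
\[
A_{\alpha,\gamma}=\frac\alpha2-\nu\sqrt{1-\gamma^{-2}}\qquad(\gamma>1).
\]
In particular $\chi_\alpha(s)=s+\nu-\frac\alpha2$ and $\ell(\alpha)=\log\frac{2\nu+\alpha}{2\nu-\alpha}=\ell$. Finally, $A_{\alpha,\gamma}<0$ exactly when $\sqrt{1-\gamma^{-2}}>\tanh(\ell/2)$, that is, when $\gamma>\cosh(\ell/2)$. Proposition \ref{p:crit} completes the proof.
\end{proof}

\begin{remark}\label{r:sharp}
We compare Theorem \ref{t:sharp} with the four parts of Theorem \ref{t:main}.

By (i), condition (a) with $\gamma=\infty$ has the optimal threshold for each real spectrum. We have $\alpha^*<\bar\alpha$ whenever $n\geq2$, and $\alpha^*=\bar\alpha\sin\frac{\pi}{2n}$ when all $\mu_j$ are equal.

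The systems in (ii) satisfy the matching condition of (b), and $\gamma_\alpha\le\gamma_0\le\rho\gamma$. Their value of $\Theta=\vartheta$ can be made arbitrarily close to $2\arctan\sqrt{1-\rho^2}$. So the constant in (b) is optimal for every $\rho$ and every $n\ge2$. Moreover,
\[
2\arctan\sqrt{1-\rho^2}\le2\sqrt{1-\rho^2}\le\sqrt2\arccos\rho^2 .
\]
Thus, on the class of systems with $\gamma_0\le\rho\gamma$, the threshold $\arccos\rho^2$ given by (a) is optimal up to a factor $\sqrt2$.

On the class with $\gamma_\alpha\le\rho\gamma$, condition (d) allows
\[
\vartheta<\Lambda^{-1}\bigl(2\operatorname{artanh}\sqrt{1-\rho^2}\bigr).
\]
The function $\Lambda$ increases from $0$ to $\infty$ on $[0,\frac\pi2)$, and $\Lambda(t)=t+O(t^2)$. So the ratio of this threshold to the upper bound $2\arctan\sqrt{1-\rho^2}$ tends to $1$, both as $\rho\to0$ and as $\rho\to1$.

By (iii), the margin in (c) is the best possible function of $\ell$. In that example $\bar\alpha>\nu$, so $\alpha/\bar\alpha\to0$ as $\ell\to0$. Hence no positive bound on $\alpha/\bar\alpha$ can ensure $(\mathbf S)$ under the sole gain hypothesis $\gamma>\gamma_\alpha$.
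\end{remark}

\section{Application to the Allen-Cahn equation}\label{s:AC}

In \cite[Section 7]{CWZ} the Allen-Cahn equation on $[-1,1]$, with viscosity $\sigma$ and Dirichlet conditions, is discretized with mesh size $h=2/N$. The result is
\[
\dot X=AX-X^3+u+d,\qquad Q=W=G=hI,
\]
where the cube is taken componentwise. The matrix $A$ is symmetric, with eigenvalues
\[
a_j=1-\sigma N^2\sin^2\frac{j\pi}{2N},\qquad 1\le j\le N-1 .
\]
Let $\gamma>1$, so that $\gamma>\gamma_\alpha$ by Remark \ref{r:matched}. Equation \eqref{e:GARE} decouples in an eigenbasis of $A$, and the eigenvalues of $A_{\alpha,\gamma}$ are
\[
\frac\alpha2-\sqrt{\Bigl(a_j-\frac\alpha2\Bigr)^2+1-\gamma^{-2}} .
\]
By Proposition \ref{p:crit}, property $(\mathbf S)$ holds if and only if
\[
\alpha<\min_{j:\,a_j>0}\Bigl(a_j+\frac{1-\gamma^{-2}}{a_j}\Bigr),
\]
where an empty minimum is $+\infty$. In particular, $\alpha<2\sqrt{1-\gamma^{-2}}$ suffices for all $N$ and $\sigma$.

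For $\sigma=0.1$ and $N=31$, the positive eigenvalues are $a_1\approx0.7535$ and $a_2\approx0.0164$. The exact bound is about $1.159$ for $\gamma=1.2$ and about $2.081$ for $\gamma=\infty$. The bounds used in \cite{CWZ} are $0.553$ and $1.00$. So the simulations there lie well inside the admissible range.

\section{Conclusion}

We have given conditions on $\alpha$ and $\gamma$ under which the stable manifold of the contact characteristic system yields a smooth nonnegative stabilizing solution near the equilibrium. The threshold for $\vartheta$ is optimal for $\gamma=\infty$ and, when $n\geq2$, for matched disturbances. The margin $\cosh(\ell/2)$ is optimal as a function of $\ell$, and it applies to every $\alpha$ for which the discounted LQR closed loop is stable.

Two thresholds are not determined here. For general disturbances with $\gamma_0\le\rho\gamma$ and $0<\rho<1$, the best bound on $\vartheta$ lies between $\arccos\rho^2$ and $2\arctan\sqrt{1-\rho^2}$, but we do not know its exact value. For a prescribed non-real spectrum and $\gamma=\infty$, we do not know whether $\Theta=\pi/2$ is always the optimal threshold among real systems.

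\end{document}
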